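\documentclass[twocolumn,pra]{revtex4}
\usepackage{amsmath,amssymb,latexsym}
\def\m{\mathcal{M}}
\def\n{\mathcal{N}}
\newcommand{\tp}{{\mathsf T}}
\newenvironment{pf}{\noindent\emph{Proof.}\ }{\hfill$\Box$\vskip 0.5\baselineskip}

\begin{document}

\title{A short proof of the Masanes--Winter non-distillability criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Masanes and Winter associated a linear program with any tripartite distribution on finite alphabets and any finite family of local filters. They proved that if its maximum is zero, then the distribution cannot be distilled into a secret key, either alone or together with another non-distillable distribution. We give a short proof of this theorem. Farkas' lemma turns the hypothesis into an inequality about a single matrix, and summing this inequality removes one copy of the distribution from any protocol. The eavesdropper's alphabet never has to be reduced. The same inequality determines which distributions pass the test for some family of filters, when ties are allowed in the ordering constraints of the program. One of them has positive secrecy cost, so in this form the criterion detects bound information.
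\end{abstract}

\maketitle

\section{Introduction}

Perfectly secret communication requires a shared key~\cite{shannon}, unless noise limits what the eavesdropper sees~\cite{wyner}. Maurer~\cite{maurer} and Ahlswede and Csisz\'ar~\cite{AC} asked when such a key can be obtained from noisy correlations. In their model Alice, Bob and Eve receive many independent samples of a known distribution, and Alice and Bob talk over a public channel. It is hard to show that no key can be obtained, because a protocol may process any number of samples jointly.

\medskip

Guided by entanglement theory, Gisin and Wolf~\cite{GW} conjectured the existence of \emph{bound information}: distributions which give no key although they have positive secrecy cost, in the sense later made precise in~\cite{RW}. Pauwels, Gisin and Renner~\cite{PGR} have recently found an example, using a comparison of eavesdroppers due to Gohari, G\"unl\"u and Kramer~\cite{GGK}.

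\medskip

Much earlier, Masanes and Winter~\cite{MW} had given a computable test: a distribution $G$ is non-distillable if a certain linear program has maximum zero. Their proof, which is the only one we know of, converts a distillation protocol into a feasible point of the program. It takes the least number of copies on which a protocol succeeds, factors the protocol through a universal map, and obtains an auxiliary distribution which $G$ activates. Eve's alphabet in this distribution is unbounded. Her symbols are therefore sorted by sign patterns and merged, and one checks that merging preserves the objective and the constraints. A further induction treats the product of $G$ with another non-distillable distribution.

\medskip

Here we work on the dual side. We evaluate the program only at points where Eve has a \emph{single} symbol, and obtain the inequality~(\ref{key}). This inequality can be summed over any alphabet, so nothing has to be merged. No minimal protocol is needed, and one induction gives both conclusions. Two ideas are kept from~\cite{MW}: regrouping the indices of a filter, which is the content of their Lemma~5, and adding copies one at a time, as in their Lemma~7. The only tool we add is Farkas' lemma. Duality of cones was applied to the corresponding quantum activation problem in~\cite{masanes}.

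\medskip

The proof is in Section~\ref{criterion}. Section~\ref{remarks}, which the proof does not use, draws two further consequences from~(\ref{key}), for the program with ties allowed. We characterize the distributions that pass the test, and we show that one of them has bound information. Whether this can happen was asked in~\cite{MW}.

\section{Notation}

All alphabets are finite. We write a distribution $P$ as the list of its \emph{slices} $P_z$, one for each symbol $z$ of Eve. A slice is a non-negative matrix, with rows indexed by Alice's symbols and columns by Bob's. Distributions are non-zero but need not be normalized. The slices of $P\otimes G$ are the matrices $P_z\otimes G_e$. The sum of the entries of a matrix $T$ is $s(T)$.

\medskip

A \emph{filter} is a non-negative matrix with two rows, labelled $0$ and $1$. Up to scale, it describes a local operation that outputs a bit or fails. If Alice applies $\m$ and Bob applies $\n$, the slice $P_z$ becomes the $2\times2$ matrix $\m P_z\n^\tp$.

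\section{Preliminary results}

We use the measure of secrecy introduced by Jones and Masanes~\cite{JM}, and the notion of distillability of~\cite{MW}.

\medskip

{\bf Definition 1 (secret bit fraction).} For a distribution with $2\times2$ slices $T_z$, let
\begin{equation}
  \lambda=\frac{2\sum_z\min\{T_z(0,0),T_z(1,1)\}}{\sum_z s(T_z)}\ .
\end{equation}
For any distribution $P$, let $\Lambda[P]$ be the supremum of $\lambda$ over the non-zero lists $(\m P_z\n^\tp)_z$, where $\m,\n$ are filters.

\medskip

Thus $\lambda$ is the largest weight that a perfect secret bit can have in a convex decomposition. Public communication would not increase $\Lambda$ \cite[Lemmas 1 and 2]{JM}.

\medskip

{\bf Definition 2 (distillability).} A distribution $P$ is distillable if $\sup_n\Lambda[P^{\otimes n}]=1$.

\medskip

It is known that $\Lambda[P]>1/2$ implies that $P$ is distillable \cite[Theorem 2]{JM}. As in~\cite{MW}, this is needed only for the assertion about the product of two non-distillable distributions.

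\medskip

For a real $2\times 2$ matrix $T$ put
\begin{equation}
  w(T)=4\min\{T(0,0),T(1,1)\}-s(T)\ .
\end{equation}
Clearing the denominator in Definition 1, we see that $\Lambda[P]\le1/2$ if and only if
\begin{equation}\label{half}
  \sum_z w(\m P_z\n^\tp)\le0\quad\mbox{for all filters }\m,\n\ .
\end{equation}
The trivial distribution, in which each party has one symbol, satisfies~(\ref{half}). Indeed, its filters are vectors $\alpha,\beta\ge0$, and
\begin{align}
  4\min\{\alpha_0\beta_0,\alpha_1\beta_1\}
  &\le4\sqrt{\alpha_0\alpha_1\beta_0\beta_1}\nonumber\\
  &\le(\alpha_0+\alpha_1)(\beta_0+\beta_1)\ .\label{amgm}
\end{align}

\medskip

{\bf Lemma 3 (Farkas).} {\em Let $C\subseteq\mathbb R^N$ be defined by finitely many weak homogeneous linear inequalities, and let $f,g_1,\ldots,g_M$ be linear forms. Suppose that $f\le0$ at every point of $C$ where all $g_i\le0$. Then there are $\mu_i\ge0$ such that $f\le\sum_i\mu_ig_i$ on the whole of $C$.}

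\medskip

The textbook version \cite[Section 7.3]{schrijver} writes $f$ as a non-negative combination of the $g_i$ and of the forms defining $C$. The latter are non-positive on $C$, and dropping them gives Lemma 3.

\section{Non-distillability criterion}\label{criterion}

We first state the program of~\cite{MW}. Fix a distribution $G$ with slices $G_1,\ldots,G_d$, and denote Alice's and Bob's symbols by $x$ and $y$. Consider matrices $X$ with rows $ax$ and columns $by$, where $a,b\in\{0,1\}$, and fix $M$ pairs of filters $(\m_i,\n_i)$ on these enlarged alphabets. Each $X$ determines $d+M$ matrices of size $2\times2$:
\begin{align}
  T_e(X)(a,b)&=\sum_{x,y}X(ax,by)\,G_e(x,y)\ ,\label{Te}\\
  T_{d+i}(X)&=\m_iX\n_i^\tp\ ,
\end{align}
where $1\le e\le d$ and $1\le i\le M$.

\medskip

The variable of the program is a list $Q$ of such matrices $Q_{\bf k}$, indexed by ${\bf k}\in\{0,1\}^{d+M}$. Let $C$ be the cone of lists with non-negative entries which satisfy
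\begin{equation}\label{order}
  T_j(Q_{\bf k})(k_j,k_j)\le T_j(Q_{\bf k})(1-k_j,1-k_j)
\end{equation}
for all ${\bf k}$ and $1\le j\le d+M$. Define the linear forms
\[
  \ell_j(Q)=\sum_{\bf k}\Big[4\,T_j(Q_{\bf k})(k_j,k_j)-s\big(T_j(Q_{\bf k})\big)\Big]\ .
\]
The program is
\begin{align}
  \mbox{maximize}\quad&\ell_1(Q)+\cdots+\ell_d(Q)\label{lp}\\
  \mbox{subject to}\quad&\ell_{d+i}(Q)\le0\quad(i=1,\ldots,M)\ ,\nonumber\\
  &Q\in C\ ,\quad\textstyle\sum_{\bf k}s(Q_{\bf k})=1\ .\nonumber
\end{align}

In~\cite{MW} the ordering constraints~(\ref{order}) are printed as strict inequalities. We allow ties, as is usual in linear programming, and this does not weaken the theorem. If the strict program has supremum zero, then it has a feasible point. Mixing with that point shows that its feasible set is dense in ours, so~(\ref{lp}) has maximum zero.

\medskip

{\bf Theorem 4 (Masanes and Winter).} {\em Suppose that the maximum of~(\ref{lp}) is zero. Then every distribution $P$ satisfies
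\begin{equation}\label{step}
  \Lambda[P]\le1/2\quad\Longrightarrow\quad\Lambda[P\otimes G]\le1/2\ .
\end{equation}
Moreover, $G$ is non-distillable, and so is $P\otimes G$ for every non-distillable $P$.}

\medskip

\begin{pf}
Apart from the normalization, the program is homogeneous. So Lemma 3 gives $\mu_i\ge0$ with $\sum_e\ell_e\le\sum_i\mu_i\ell_{d+i}$ on $C$. Given a non-negative matrix $X$, let $k_j$ be the position of a smallest diagonal entry of $T_j(X)$. The list $Q$ with $Q_{\bf k}=X$ and all other members zero lies in $C$, and $\ell_j(Q)=w(T_j(X))$. Hence
\begin{equation}\label{key}
  \sum_e w\big(T_e(X)\big)\le\sum_i\mu_i\,w\big(\m_iX\n_i^\tp\big)
\end{equation}
for every non-negative $X$.

Now let $\Lambda[P]\le1/2$, and let $\m,\n$ be filters for $P\otimes G$. Writing $x',y'$ for the symbols of $P$, put $\m'(ax,x')=\m(a,x'x)$ and $\n'(by,y')=\n(b,y'y)$. By~(\ref{Te}), the non-negative matrix $X_z=\m'P_z\n'^\tp$ satisfies $T_e(X_z)=\m(P_z\otimes G_e)\n^\tp$. Apply~(\ref{key}) to each $X_z$ and sum over $z$:
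\begin{align}
  &\sum_{z,e}w\big(\m(P_z\otimes G_e)\n^\tp\big)\nonumber\\
  &\qquad\le\sum_i\mu_i\sum_z w\big((\m_i\m')P_z(\n_i\n')^\tp\big)\ .\label{peel}
\end{align}
Since $\m_i\m'$ and $\n_i\n'$ are filters for $P$, each inner sum is non-positive by~(\ref{half}). This proves~(\ref{step}).

Applying~(\ref{step}) $n$ times, starting from the trivial distribution, gives $\Lambda[G^{\otimes n}]\le1/2$. If $P$ is non-distillable, then so is $P^{\otimes n}$, and hence $\Lambda[P^{\otimes n}]\le1/2$. Starting from $P^{\otimes n}$ instead gives $\Lambda[(P\otimes G)^{\otimes n}]\le1/2$.
\end{pf}

\section{Remarks}\label{remarks}

The proof of the criterion is complete. We now use~(\ref{key}) to find out which distributions satisfy it. Write $\langle Y,R\rangle=\sum_{x,y}Y(x,y)R(x,y)$.

\medskip

{\bf Proposition 5.} {\em The program~(\ref{lp}) has maximum zero for some finite family of filters if and only if there are finitely many matrices $R_i=u_iv_i^\tp$, with $u_i,v_i$ non-negative vectors, such that $\sum_iR_i=\sum_eG_e$ and
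\begin{equation}\label{dom}
  \sum_i|\langle Y,R_i\rangle|\le\sum_e|\langle Y,G_e\rangle|
\end{equation}
for all real matrices $Y$. In that case $\Lambda[P\otimes G]=\Lambda[P]$ for every distribution $P$.}

\medskip

\begin{pf}
Let $\sigma=(1,-1)^\tp$ and $\iota=(1,1)^\tp$. We use the identity
\begin{equation}\label{w2}
  w(T)=\sigma^\tp T\sigma-2\,|T(0,0)-T(1,1)|\ .
\end{equation}

Given the $R_i$, take $\m_i=I\otimes u_i^\tp$ and $\n_i=I\otimes v_i^\tp$, where $I$ is the $2\times2$ identity. Then $T_{d+i}$ is given by~(\ref{Te}) with $R_i$ in place of $G_e$, so $\sum_iT_{d+i}=\sum_eT_e$. Taking $Y(x,y)=X(0x,0y)-X(1x,1y)$ in~(\ref{dom}) and using~(\ref{w2}), we get~(\ref{key}) with all $\mu_i=1$. Summing over $X=Q_{\bf k}$ shows that the objective is non-positive at every feasible $Q$. The list with all entries equal is feasible and attains zero.

For these filters the right-hand side of~(\ref{peel}) is, for any $P$, at most $2\Lambda[P]-1$ times
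\[
  \sum_{i,z}s\big(T_{d+i}(X_z)\big)=\sum_{z,e}s\big(\m(P_z\otimes G_e)\n^\tp\big)\ .
\]
Hence $\Lambda[P\otimes G]\le\Lambda[P]$. Equality holds because the filters may ignore $G$.

Conversely, suppose that the maximum is zero, so that~(\ref{key}) holds. Discard every $i$ for which $\mu_i$, $\m_i$ or $\n_i$ vanishes, and absorb the remaining $\mu_i$ into $\m_i$. We substitute three kinds of matrices.

First take $X=(\iota\otimes u)(\iota\otimes v)^\tp$ with $u,v$ strictly positive. The left-hand side of~(\ref{key}) is zero. Each term on the right is $w(\alpha\beta^\tp)$, with $\alpha=\m_i(\iota\otimes u)\ne0$ and $\beta=\n_i(\iota\otimes v)\ne0$. So equality holds throughout~(\ref{amgm}), and $\alpha,\beta$ are multiples of $\iota$. By linearity this remains true for all real $u,v$. In particular, every $T_j$ maps constant matrices to constant matrices. Adding a constant to all entries does not change $w$, so~(\ref{key}) holds for all real $X$.

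Define vectors $p_i,q_i,r_i$ by
\begin{align*}
  2p_i^\tp u&=\sigma^\tp\m_i(\sigma\otimes u)\ ,\\
  2q_i^\tp v&=\sigma^\tp\n_i(\sigma\otimes v)\ ,\qquad
  2r_i^\tp v=\iota^\tp\n_i(\iota\otimes v)\ .
\end{align*}
Then $|q_i|\le r_i$ entrywise, $r_i\ne0$, and $\n_i(\iota\otimes v)=(r_i^\tp v)\,\iota$.

Next take $X=\sigma\sigma^\tp\otimes Y$. By~(\ref{w2}), we have $w(T_e(X))=4\langle Y,G_e\rangle$ and $w(T_{d+i}(X))\le4\langle Y,p_iq_i^\tp\rangle$. Since $Y$ is an arbitrary real matrix, (\ref{key}) forces $\sum_eG_e=\sum_ip_iq_i^\tp$.

Finally take $X=\sigma\iota^\tp\otimes Y$. Every $T_j(X)$ now has two equal columns, so the first term of~(\ref{w2}) vanishes, and~(\ref{key}) reads
\begin{equation}\label{pr}
  \sum_i|\langle Y,p_ir_i^\tp\rangle|\le\sum_e|\langle Y,G_e\rangle|\ .
\end{equation}
When $Y$ has a single non-zero entry, this says that $\sum_i|p_i(x)|r_i(y)\le\sum_ip_i(x)q_i(y)$. As $|q_i|\le r_i$, we must have $|p_i(x)|r_i(y)=p_i(x)q_i(y)$ for all $i,x,y$. Choosing $y$ with $r_i(y)>0$ shows that the non-zero entries of $p_i$ have a common sign. Thus the matrices
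\[
  R_i=p_iq_i^\tp=|p_i|\,r_i^\tp=\pm\,p_ir_i^\tp
\]
have the required form and sum, and~(\ref{pr}) is~(\ref{dom}).
\end{pf}

The index $i$ can be regarded as a fictitious eavesdropper, given whom Alice and Bob are independent. Condition~(\ref{dom}) says that she is never better than Eve at deciding between two hypotheses about $(x,y)$. This comparison of channels goes back to Blackwell~\cite{blackwell}, and it is known not to imply that Eve can simulate $i$ \cite[Example 18]{BR}. The next example exploits this known gap. Its design and its rank argument follow~\cite{PGR}, where the comparison is made by mutual information.

\medskip

{\bf Proposition 6.} {\em There is a distribution $G$ with positive secrecy cost for which~(\ref{lp}), with three suitable pairs of filters, has maximum zero.}

\medskip

\begin{pf}
Let $u_1=(1,2,2)^\tp$, $u_2=(2,1,2)^\tp$, $u_3=(2,2,1)^\tp$ and $R_i=2u_iu_i^\tp$. Put $G_4=\frac12(R_1+R_2+R_3)$, and $G_e=G_4-R_e$ for $e=1,2,3$. Explicitly,
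\[
  G_1=\begin{pmatrix}7&4&4\\4&1&0\\4&0&1\end{pmatrix},\qquad
  G_4=\begin{pmatrix}9&8&8\\8&9&8\\8&8&9\end{pmatrix},
\]
and $G_2,G_3$ are obtained from $G_1$ by permuting the symbols. We have $G_1+G_2+G_3=G_4$ and $\sum_eG_e=\sum_iR_i$. The eight matrices $\pm R_1\pm R_2\pm R_3$ are the matrices $\pm2G_e$. So, with $g_e=\langle Y,G_e\rangle$,
\[
  \sum_i|\langle Y,R_i\rangle|=2\max_e|g_e|\le\sum_e|g_e|\ ,
\]
where the last step uses $g_1+g_2+g_3=g_4$. (This is Hlawka's inequality on the real line.) The three pairs of filters constructed in the proof of Proposition 5 therefore give maximum zero.

The secrecy cost is at least the intrinsic information~\cite{RW}, that is, the infimum of $I(A;B|\bar E)$ over channels $E\to\bar E$. For finite alphabets this infimum is attained~\cite{CRW}. It therefore suffices to show that every channel applied by Eve leaves a slice of rank at least two. Choose an output that has positive probability on the input $e=4$. Its slice is
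\[
  c_1G_1+c_2G_2+c_3G_3=t_1R_1+t_2R_2+t_3R_3\ ,
\]
with all $c_e>0$ and $t_i=\frac12(c_1+c_2+c_3)-c_i$. Any two of the $t_i$ have positive sum, so at least two are non-zero. Since the $u_i$ are linearly independent, the rank is at least two.
\end{pf}

\section{Conclusion}

The Masanes--Winter criterion follows from one inequality,~(\ref{key}), which bounds the effect of a copy of $G$ by a non-negative combination of local filterings. Summing it over Eve's symbols and iterating gives the whole theorem.

\medskip

The same inequality decides between the two possibilities discussed in~\cite{MW}. With ties allowed in~(\ref{order}), the criterion does detect bound information. The distribution of Proposition 6 has positive secrecy cost, yet it leaves the maximal extractable secret bit fraction of every other distribution unchanged. In this respect secret correlations differ from entangled states, each of which activates some other state~\cite{masanes}.

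\begin{thebibliography}{99}

\bibitem{shannon} C.~E. Shannon, Bell Syst. Tech. J. {\bf 28}, 656 (1949).

\bibitem{wyner} A.~D. Wyner, Bell Syst. Tech. J. {\bf 54}, 1355 (1975).

\bibitem{maurer} U.~M. Maurer, IEEE Trans. Inf. Theory {\bf 39}, 733 (1993).

\bibitem{AC} R. Ahlswede and I. Csisz\'ar, IEEE Trans. Inf. Theory {\bf 39}, 1121 (1993).

\bibitem{GW} N. Gisin and S. Wolf, in \emph{CRYPTO 2000}, LNCS {\bf 1880}, p.~482.

\bibitem{RW} R. Renner and S. Wolf, in \emph{EUROCRYPT 2003}, LNCS {\bf 2656}, p.~562.

\bibitem{PGR} J. Pauwels, N. Gisin and R. Renner, \emph{Bipartite bound information exists}, arXiv:2607.25838 (2026).

\bibitem{GGK} A. Gohari, O. G\"unl\"u and G. Kramer, IEEE Trans. Inf. Theory {\bf 66}, 6303 (2020).

\bibitem{MW} Ll. Masanes and A. Winter, \emph{A non-distillability criterion for secret correlations}, Quantum Inf. Comput. {\bf 10}, 152 (2010); arXiv:0804.4523.

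\bibitem{masanes} Ll. Masanes, Phys. Rev. Lett. {\bf 96}, 150501 (2006).

\bibitem{JM} N.~S. Jones and Ll. Masanes, \emph{Key distillation and the secret-bit fraction}, IEEE Trans. Inf. Theory {\bf 54}, 680 (2008); arXiv:cs/0605115.

\bibitem{schrijver} A. Schrijver, \emph{Theory of Linear and Integer Programming} (Wiley, 1986).

\bibitem{blackwell} D. Blackwell, Ann. Math. Stat. {\bf 24}, 265 (1953).

\bibitem{BR} N. Bertschinger and J. Rauh, \emph{The Blackwell relation defines no lattice}, arXiv:1401.3146 (2014).

\bibitem{CRW} M. Christandl, R. Renner and S. Wolf, \emph{A property of the intrinsic mutual information}, in \emph{Proc. IEEE ISIT 2003}, p.~258.

\end{thebibliography}

\end{document}
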